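# Differentiable admissible functions in weighted coupled cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how far the design of oracle components, the functions that define dynamics on weighted coupled cell networks, can be taken beyond finite coupling order when they must be differentiable in the states. We call a weight recurrent if some number $n\ge2$ of parallel copies of it add up to the weight itself. If no non-zero weight is recurrent, we decompose all $C^\infty$ oracle components with one cell type and scalar states, of any coupling order, into components that can be chosen independently. For Euclidean state spaces and each $1\le r\le\infty$, the same condition is necessary and sufficient for all synchrony patterns preserved by every $C^r$ model to be balanced. It is not sufficient for analytic models. Without it, every additional derivative can matter: for each $r\ge0$ we construct a finite weight monoid and a four-cell network with a synchrony pattern that every $C^{r+1}$ model preserves and some $C^r$ model breaks.

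**Key words.** Coupled cell networks, Admissibility, Function decomposition, Synchrony, Differentiability

**AMS subject classifications.** 34A34, 39B22, 20M14, 58C25

## 1. Introduction

The wiring of a network can force some of its units to stay synchronized, whatever equations they obey. The theory of *coupled cell networks* (CCN) [10, 4] makes this precise. A partition of the cells is preserved by all smooth admissible vector fields exactly when it is *balanced*. The same holds for real weights and additive coupling [1]. Sequeira, Aguiar and Hespanha [8] extended the theorem to weights in an arbitrary commutative monoid. Their models are given by *oracle components*, which specify the response of a cell to every finite in-neighborhood, and which are not required to have any regularity.

In [9], Sequeira, Hespanha and Aguiar described the degrees of freedom of oracle components. Those of finite coupling order correspond to finite families of independent *basis components*, and some of infinite order are obtained as pointwise limits. They also showed that a monoid with an annihilator only allows coupling order zero or infinity. For such monoids, limits of finite order components produce no coupling at all.

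Linearization and bifurcation theory need differentiable models. We therefore ask how far beyond finite order the program of [9] can be carried for differentiable oracle components. The answer depends on whether some non-zero weight is *recurrent*, that is, satisfies $nw=w$ for some $n\ge2$.

If there is no such weight, we obtain independent degrees of freedom for all $C^\infty$ oracle components with one cell type and scalar states. This implies that the theorem on balanced partitions holds for $C^\infty$ models, with any number of types and any Euclidean state spaces. If there is such a weight, that theorem already fails for $C^1$ models.

One might then hope for a corrected notion of balance that covers all differentiable models. Our main example shows that none exists. For each $r$, there is a finite monoid for which $C^r$ and $C^{r+1}$ models force different synchrony patterns. We are not aware of an earlier example of this behavior.

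Several tools come from other subjects. The description of the dual of a jet algebra by functions with conditions on diagonals is familiar from representation theory [11] and chiral algebras [3]. The commutator argument in Lemma 4.4 is standard for vertex algebras [5]. Section 5 uses minor, or height one, identities from universal algebra [2]. The solvability of identities by continuous operations is studied in [12]. Our encoding uses a control token, as is usual for commutative semigroups [6]. The token is a rescaled form of a ring in an example of Gabber, recorded in [7].

Throughout, regularity refers to the states only. The weights carry no topology, and we claim no continuity with respect to them.

Section 2 fixes the formalism. Section 3 presents the obstruction caused by recurrent weights. Section 4 develops the decomposition and its consequences, and section 5 separates $C^r$ from $C^{r+1}$. The following table collects the results on balance.

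| Class of oracle components | Is every partition preserved by the whole class balanced? |
|---|---|
| Lipschitz | Yes, for all monoids (Lemma 3.3) |
| $C^r$, with $1\le r\le\infty$ | Exactly when no non-zero weight is recurrent (Theorem 4.8) |
| Analytic, or limits of finite order | Not always, even without such weights (Example 4.10) |

## 2. Weighted CCNs and regularity

This section recalls what we need from [8, 9] and adds the notions specific to this work.

### 2.1. Commutative monoids

We write $+$ for the parallel composition of edges, denoted $\|$ in [9]. The weight $0$ is the absent edge, and $nw$ is the sum of $n$ copies of $w$. We let $[n]=\{1,\dots,n\}$.

**Definition 2.1.** A weight $w$ is **recurrent** if $nw=w$ for some $n\ge2$. A commutative monoid is **non-recurrent** if $0$ is its only recurrent weight. □

Idempotents, annihilators and invertible weights of finite order are recurrent. The additive monoids $\mathbb N_0$ and $\mathbb R$ are non-recurrent.

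**Lemma 2.2.** In a non-recurrent monoid, the multiples $w,2w,3w,\dots$ of a non-zero weight are distinct. □

*Proof.* Suppose that $(n+k)w=nw$ with $n,k\ge1$. Then $e=nkw$ satisfies $2e=e$, so $e=0$. Hence $(nk+1)w=w$, and $w=0$. ∎

### 2.2. Admissibility

There is a finite set of cell types. Type $i$ has state and output spaces $\mathbb X_i=\mathbb Y_i=\mathbb R^{d_i}$, with $d_i\ge1$. A network is a finite set of typed cells in which the edge from a cell of type $j$ to a cell of type $i$ has a weight in a commutative monoid $\mathcal M_{ij}$.

**Definition 2.3.** An **oracle component** of type $i$ assigns a value $\hat f_i(x;\mathbf w,\mathbf x)$ to each state $x\in\mathbb X_i$ and each finite list of typed in-neighbors with weights $\mathbf w$ and states $\mathbf x$. The value is unchanged by

1. reordering the list;
2. merging two neighbors of equal type and state into one, adding their weights;
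3. deleting a neighbor of weight zero.

It is $C^r$, Lipschitz or analytic if it has that property as a function of $(x,\mathbf x)$ for each fixed $\mathbf w$. □

An **oracle function** consists of one component of each type $i$, with values in $\mathbb Y_i$. Evaluating it at every cell of a network gives an **admissible function**. We also use real-valued components. Those of class $C^r$ form an algebra.

Write $w\delta_y$ for a neighbor of weight $w$ and state $y$. The three rules say that $\hat f_i$ depends on the list only through the **input** $\mu=\sum_c w_c\delta_{x_c}$, which records the total weight at each state of each type. We then write $\hat f_i(x;\mu)$. A class of components **separates inputs** if any two different inputs are distinguished by a real-valued member that does not depend on $x$.

Applying an affine map to the states of the neighbors preserves the three rules and the regularity. We can therefore restrict a component to a line of states, or pull back a component with scalar states along a linear functional.

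We use two results of [9], stated here for one cell type. First, the **coupling components** $f^n$ and the oracle component determine each other by

$$
f^n(x;\mathbf w,\mathbf x)=\sum_{S\subseteq[n]}(-1)^{n-|S|}\hat f(x;\mathbf w_S,\mathbf x_S),
\qquad
\hat f(x;\mathbf w,\mathbf x)=\sum_{S\subseteq[n]}f^{|S|}(x;\mathbf w_S,\mathbf x_S).
\tag{2.1}
$$

By [9, section 3], a family $(f^n)_{n\ge0}$ arises in this way if and only if its members are symmetric in the neighbors, vanish when a weight is zero, and satisfy

$$
f^n(v+w,\dots)=f^n(v,\dots)+f^n(w,\dots)+f^{n+1}(v,w,\dots)
\tag{2.2}
$$

when the displayed weights sit at a common state.

Second, if only finitely many $f^n$ are non-zero, then $\hat f$ has **finite coupling order**. In that case [9, section 4] gives

$$
\hat f(x;\mathbf w,\mathbf x)=\sum_{\mathbf m\ge\mathbf 0}\frac{1}{\prod_c m_c!}\;{}^bf^{|\mathbf m|}(x;\mathbf{mw},\mathbf{mx}).
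\tag{2.3}
$$

Here neighbor $c$ is repeated $m_c$ times, and the basis components ${}^bf^n$ are additive in each weight.

### 2.3. Synchrony patterns

We consider partitions of the cells in which each class has a single type.

**Definition 2.4.** A partition is **balanced** if any two cells in a common class receive the same total weight from each class. An oracle function **preserves** the partition if states that are constant on classes give outputs that are constant on classes. Otherwise it **breaks** the partition. □

For a locally Lipschitz vector field, preservation means that the synchrony subspace is flow-invariant. Every oracle function preserves every balanced partition. If a partition is unbalanced, then giving different states to different classes produces two cells in one class with different inputs. Hence a class of components that separates inputs breaks every unbalanced partition.

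All our counterexamples use the network $\mathcal G(a,b;a',b')$ with four cells $c_1,c_2,s_1,s_2$. Cell $c_1$ receives weights $a,b$ from $s_1,s_2$, respectively, and $c_2$ receives $a',b'$. The partition

$$
\mathcal P_0=\{\{c_1,c_2\},\{s_1\},\{s_2\}\}
$$

is balanced exactly when $(a,b)=(a',b')$. Edges into $s_1,s_2$ play no role and may be added freely.

## 3. Recurrent weights

Edge merging constrains derivatives as well as values. Let $\hat f_i$ be $C^1$. Fix $x$, an input $\rho$, and a neighbor type and state $y$. Put

$$
\lambda(v,v')=D_{y'}\hat f_i(x;\rho+v\delta_{y'}+v'\delta_y)\big|_{y'=y}.
$$

Splitting one neighbor into $m$ neighbors and using the chain rule gives

$$
\lambda(w_1+\dots+w_m,0)=\sum_{l=1}^m\lambda\Big(w_l,\sum_{k\ne l}w_k\Big).
\tag{3.1}
$$

**Example 3.1.** Take the Boolean monoid $\{0,e\}$, with $e+e=e$. Splitting $e$ into two copies and into three copies gives $\lambda(e,0)=2\lambda(e,e)=3\lambda(e,e)$. Thus $\lambda(e,0)=0$. A $C^1$ cell can detect that it has neighbors, but it cannot react to their states. □

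The same happens at every recurrent weight, and in particular at an annihilator.

**Lemma 3.2.** A $C^1$ oracle component does not depend on the state of a neighbor whose weight is recurrent. □

*Proof.* Let $(n+1)w=w$ with $n\ge1$. Then $2nw=nw$ and $(2n+1)w=w$. By (3.1),

$$
\lambda(w,0)=(n+1)\lambda(w,nw)=(2n+1)\lambda(w,nw).
$$

Hence $\lambda(w,0)=0$ for all $x,\rho,y$. The result follows because the state space is connected. ∎

No such restriction holds for Lipschitz components.

**Lemma 3.3.** For arbitrary monoids, Lipschitz oracle components separate inputs. □

*Proof.* Suppose that $\mu$ has weight $a$ at a state $y$ of type $j$, and that $\nu$ has a different weight there. Take a Lipschitz function $\phi\colon\mathbb X_j\to[0,1]$ that equals $1$ at $y$ and vanishes at all other states occurring in $\mu$ or $\nu$. Define

$$
\hat f(\mathbf w,\mathbf x)=\int_0^1\mathbf 1\Big[\sum_{c\text{ of type }j,\ \phi(x_c)>t}w_c=a\Big]\,dt .
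$$

The integrand obeys the three rules of Definition 2.3. Changing $x_c$ to $x_c'$ affects it only for $t$ between $\phi(x_c)$ and $\phi(x_c')$, so $\hat f$ is Lipschitz. Finally, $\hat f(\mu)=1$ and $\hat f(\nu)=0$. ∎

## 4. Decomposition into flat components

We now show that recurrent weights are the only obstruction to separating inputs smoothly. Until subsection 4.3 there is one cell type, with monoid $\mathcal M$ and $\mathbb X=\mathbb Y=\mathbb R$.

Relation (2.2) prescribes $f^{n+1}$ where two states coincide. To choose the coupling components smoothly, one after another, we must also prescribe their derivatives there. An algebra does the bookkeeping.

### 4.1. The jet algebra

**Definition 4.1.** The **jet algebra** $J$ is the commutative real algebra with generators $[w]_k$, for $w\in\mathcal M$ and $k\ge0$. Its relations are obtained by comparing coefficients in

$$
[0](t)=1,\qquad [v+w](t)=[v](t)\,[w](t),\qquad\text{where } [w](t)=\sum_{k\ge0}[w]_k\frac{t^k}{k!}.
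\tag{4.1}
$$

It is graded, $J=\bigoplus_{h\ge0}J_h$, by giving $[w]_k$ degree $k$. □

The part $J_0$ is the monoid algebra, with basis $\{[w]_0\}_{w\in\mathcal M}$. The relations also respect a second grading, by $\mathcal M$, in which $[w]_k$ has degree $w$. Define two derivations by

$$
\partial[w]_k=[w]_{k+1},\qquad L[w]_k=k(k-1)[w]_{k-1},
$$

with $L[w]_0=0$. They act on the series $[w](t)$ as $d/dt$ and $t^2\,d/dt$, so they respect (4.1). Checking on generators gives

$$
L\partial-\partial L=2h\quad\text{on }J_h.
\tag{4.2}
$$

Put $\bar w=[w]_0-1$. Let $I$ be the kernel of the homomorphism $J\to\mathbb R$ that sends every series $[w](t)$ to $1$. This graded ideal is spanned by the non-empty products of elements $\partial^k\bar w$. Its part $I_0$ has basis $\{\bar w\}_{w\ne0}$, and

$$
\bar 0=0,\qquad \overline{v+w}=\bar v+\bar w+\bar v\,\bar w.
\tag{4.3}
$$

We fix a graded complement $Q$ of $\partial I$ in $I$. Necessarily $Q_0=I_0$.

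### 4.2. Arbitrary coupling order

Let $\Delta_n\subset\mathbb R^{1+n}$ be the set of points $(x,x_1,\dots,x_n)$ with $x_k=x_l$ for some $k\ne l$. It is empty for $n\le1$. We call a map with $n$ arguments and values in $C^\infty(\mathbb R^{1+n})$ *symmetric* if it is unchanged when the arguments and $x_1,\dots,x_n$ are permuted together.

**Definition 4.2.** A **flat component** of order $n$ is a symmetric multilinear map $g^n\colon Q^n\to C^\infty(\mathbb R^{1+n})$ whose values vanish on $\Delta_n$ together with all their derivatives. For $n=0$ it is a smooth function of $x$. □

Like basis components, flat components of different orders are unrelated. Unlike in (2.3), infinitely many of them may be non-zero, with no convergence condition.

**Theorem 4.3.** Let $\mathcal M$ be non-recurrent. There is a linear bijection between the $C^\infty$ oracle components and all sequences $(g^n)_{n\ge0}$ of flat components, such that for every $n$ the difference

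$$
f^n(x;\mathbf w,\mathbf x)-g^n(\bar w_1,\dots,\bar w_n)(x,\mathbf x)
\tag{4.4}
$$

is a linear function of $g^0,\dots,g^{n-1}$ alone. □

The bijection depends on choices of bases and extensions. Its construction requires Lemmas 4.4 to 4.6.

**Lemma 4.4.** If $\mathcal M$ is non-recurrent, then $\partial$ is injective on $I$, and $I=\bigoplus_{k\ge0}\partial^kQ$. □

*Proof.* Let $a\in J_h$, with $h\ge1$ and $\partial a=0$. Induction on $m$, using (4.2), gives

$$
\partial L^ma=-m(2h-m+1)\,L^{m-1}a .
$$

The coefficient is non-zero for $1\le m\le h+1$, and $L^{h+1}a=0$ for reasons of degree. Descending in $m$ gives $a=0$.

In degree zero, $\partial\bar w=[w]_1$. These elements have different $\mathcal M$-degrees, so it is enough to show that $[w]_1\ne0$ for $w\ne0$. Let

$$
D=\{v\in\mathcal M: v+v'=nw\text{ for some }v'\in\mathcal M,\ n\ge1\}.
$$

This set contains $0$ and $w$, and it contains a sum exactly when it contains both summands.

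The image of $w$ in the group completion of $D$ has infinite order. Otherwise $kw+v=v$ for some $k\ge1$ and $v\in D$. Adding $v'$ would give $(k+n)w=nw$, contrary to Lemma 2.2. Hence there is an additive map $\ell\colon D\to\mathbb Q$ with $\ell(w)=1$. Send $[v](t)$ to $e^{\ell(v)t}$ for $v\in D$, and to $0$ otherwise. This respects (4.1) and sends $[w]_1$ to $1$.

The direct sum now follows by induction from $I_h=Q_h\oplus\partial I_{h-1}$. ∎

A **tower** is a sequence of symmetric multilinear maps $F_n\colon I^n\to C^\infty(\mathbb R^{1+n})$, for $n\ge0$, such that

$$
F_n(\partial a_1,a_2,\dots,a_n)=\partial_{x_1}F_n(a_1,\dots,a_n)\qquad(n\ge1),
\tag{4.5}
$$

$$
F_n(a_1,a_2,\dots,a_n)\big|_{x_1=x_2}=F_{n-1}(a_1a_2,a_3,\dots,a_n)\qquad(n\ge2).
\tag{4.6}
$$

A **truncated tower** is a finite sequence $F_0,\dots,F_n$ with the same properties.

**Lemma 4.5.** The rule $f^n(x;\mathbf w,\mathbf x)=F_n(\bar w_1,\dots,\bar w_n)(x,\mathbf x)$ is a linear bijection from towers to $C^\infty$ oracle components. □

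*Proof.* By (4.3) and (4.6), the symmetric functions $f^n$ vanish at zero weights and satisfy (2.2). They therefore define an oracle component, which is smooth by (2.1). Since $I$ is spanned by products of elements $\partial^k\bar w$, equations (4.5) and (4.6) recover the tower from the $f^n$. Thus the rule is injective.

Conversely, let $\hat f$ be smooth, and let $a_1,\dots,a_n$ be monomials in the generators. For each factor $[w]_k$ of $a_l$, introduce a neighbor of weight $w$, differentiate $\hat f$ $k$ times in its state, and then set that state equal to $x_l$. Call the result $F_n(a_1,\dots,a_n)$ and extend multilinearly.

Differentiating the merging rule $k$ times shows that a factor $[v+w]_k$ may be replaced by $\sum_m\binom km[v]_m[w]_{k-m}$. The deletion rule gives the relations for $[0]_k$. Hence $F_n$ is well defined on $J^n$. Symmetry and (4.6) hold by construction, and (4.5) is the chain rule. Expanding $\bar w_l=[w_l]_0-1$ gives the first formula in (2.1). ∎

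**Lemma 4.6.** If $\mathcal M$ is non-recurrent, every truncated tower $F_0,\dots,F_{n-1}$ can be extended by some $F_n$. The differences between two extensions correspond bijectively, by restriction to $Q^n$, to the flat components of order $n$. □

*Proof.* For $n\le1$ there is no condition (4.6), and the claim follows from Lemma 4.4. Let $n\ge2$.

Condition (4.6) and symmetry prescribe the value of $F_n(a_1,\dots,a_n)$ on each hyperplane $x_k=x_l$. These prescriptions agree on intersections. Indeed, at a point with $m<n$ distinct neighbor states, each of them reduces to $F_m$, evaluated on the products of the $a_l$ that share a state. We obtain a continuous function $G(a_1,\dots,a_n)$ on $\Delta_n$. For $\alpha=(\alpha_0,\dots,\alpha_n)$, put

$$
G^\alpha=\partial_x^{\alpha_0}\,G(\partial^{\alpha_1}a_1,\dots,\partial^{\alpha_n}a_n).
$$

Each $G^\alpha$ is smooth on each hyperplane. By (4.5) and the Leibniz rule for $\partial$, its derivative along a vector $(v_0,\dots,v_n)$ in that hyperplane is $\sum_lv_lG^{\alpha+1_l}$, where $1_l$ is the $l$th unit multi-index.

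Whitney's extension theorem [13] gives a $C^\infty$ function on $\mathbb R^{1+n}$ with derivatives $G^\alpha$ on the closed set $\Delta_n$, provided that for all $\alpha$ and $m$,

$$
G^\alpha(\eta)-\sum_{|\beta|\le m}G^{\alpha+\beta}(\xi)\frac{(\eta-\xi)^\beta}{\beta!}=o(|\eta-\xi|^m)
\tag{4.7}
$$

uniformly for $\xi,\eta$ in compact subsets of $\Delta_n$.

To check this, let $\xi\in H$ and $\eta\in H'$, where $H,H'$ are among the hyperplanes. Join $\xi$ to its orthogonal projection on $H\cap H'$, and join that point to $\eta$. The resulting path $\gamma$ lies in $\Delta_n$ and has length at most $C_n|\eta-\xi|$. Replace $\xi$ by $\gamma(t)$ in the sum in (4.7). Its derivative in $t$ telescopes to

$$
\sum_{|\beta|=m}\sum_l\dot\gamma_l\,G^{\alpha+\beta+1_l}(\gamma)\frac{(\eta-\gamma)^\beta}{\beta!}.
$$

Integrating shows that the left side of (4.7) is $O(|\eta-\xi|^{m+1})$.

Now choose such an extension for every $n$-tuple from a basis of $Q$. By Lemma 4.4, these choices extend uniquely to a multilinear map on $I^n$ satisfying (4.5) in each argument. It agrees with $G$ on $\Delta_n$, because all derivatives were prescribed. Averaging over permutations keeps both properties and gives $F_n$.

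The difference of two extensions vanishes on $\Delta_n$, and by (4.5) so do all its derivatives. It is determined by its restriction to $Q^n$. Conversely, any flat component extends to $I^n$ by (4.5) and can be added to $F_n$. ∎

*Proof of Theorem 4.3.* By Lemma 4.6, forgetting $F_n$ is a linear surjection between spaces of truncated towers. Its kernel is the space of flat components of order $n$. Choose a linear right inverse for each $n$. Every tower is then built in exactly one way by alternately applying this right inverse and adding a flat component. Lemma 4.5 gives the bijection and (4.4). ∎

**Corollary 4.7.** If $\mathcal M$ is non-recurrent, then $C^\infty$ oracle components separate inputs. □

*Proof.* Let $\mu\ne\nu$. We may assume that $\mu=\sum_{l=1}^nw_l\delta_{y_l}$, with distinct states and non-zero weights, and that $\nu$ involves at most $n$ states. Take smooth functions $\phi_l$ with disjoint compact supports, such that $\phi_l(y_l)=1$ and $\phi_l$ vanishes at all other states of $\mu$ and $\nu$. Let $\pi_w\colon Q\to\mathbb R$ extract the coefficient of $\bar w$ in degree zero. Put

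$$
g^n(a_1,\dots,a_n)=\sum_{\sigma}\prod_{l=1}^n\pi_{w_l}(a_{\sigma(l)})\,\phi_l(x_{\sigma(l)}),
$$

where $\sigma$ runs over permutations of $[n]$, and let the other flat components be zero. By (4.4) and (2.1), the corresponding oracle component equals $1$ at $\mu$ and $0$ at $\nu$. Fixing $x=0$ removes any dependence on $x$. ∎

The hypothesis of Theorem 4.3 is necessary. By (4.4), the function $f^1(x;w,y)$ can be any smooth function of $(x,y)$ when $w\ne0$. Lemma 3.2 forbids this for recurrent $w$.

### 4.3. Synchrony and approximation

We return to several types and arbitrary dimensions.

**Theorem 4.8.** Fix the monoids $\mathcal M_{ij}$ and $1\le r\le\infty$. The following are equivalent.

1. Every $\mathcal M_{ij}$ is non-recurrent.
2. The $C^r$ oracle components separate inputs.
3. On every network and every compact set of states, the admissible function of any continuous oracle function is a uniform limit of those of $C^r$ oracle functions.
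4. In every network, each partition preserved by all $C^r$ oracle functions is balanced. □

*Proof.* $1\Rightarrow2$. Suppose that two inputs differ in type $j$. Choose a linear functional on $\mathbb X_j$ that is injective on their states. Pull back a component from Corollary 4.7, ignoring neighbors of other types.

$2\Rightarrow3$. Fix a compact set $K$ of network states and a type $i$. Real-valued $C^r$ components give a unital algebra of continuous functions on $K\times\{\text{cells of type }i\}$. Two points not distinguished by this algebra have the same cell state and the same input, so every oracle component agrees at them. Apply the Stone–Weierstrass theorem on the quotient to each output coordinate.

$3\Rightarrow4$. By Lemma 3.3, an unbalanced partition is broken at some state by a continuous oracle function. Every sufficiently close approximation breaks it too.

$4\Rightarrow1$. Let $e\in\mathcal M_{ij}$ be non-zero and recurrent. Take $\mathcal G(e,0;0,e)$, with $c_1,c_2$ of type $i$ and $s_1,s_2$ of type $j$. The partition $\mathcal P_0$ is unbalanced, but by Lemma 3.2 every $C^1$ oracle function preserves it. ∎

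For cancellative monoids, including all abelian groups, we can also identify the additional patterns.

**Corollary 4.9.** Let every $\mathcal M_{ij}$ be cancellative, and let $U_{ij}$ be its group of weights $u$ with $nu=0$ for some $n\ge1$. For $1\le r\le\infty$, a partition is preserved by all $C^r$ oracle functions if and only if it is balanced for the weights in $\mathcal M_{ij}/U_{ij}$ and cells in a common class receive the same total weight in $\mathcal M_{ij}$ from each type. □

*Proof.* The quotients are non-recurrent, since $nw=w+u$ implies $(n-1)w=u$. Oracle functions for the quotients pull back, so Theorem 4.8 makes the first condition necessary. The second is necessary because any function of the total weights is a smooth oracle component.

Conversely, take two cells in a common class. The weights they receive from a class $C$ of type $j$ satisfy $w_C'=w_C+u_C$, with $u_C\in U_{ij}$. Summing over these classes and cancelling gives $\sum_Cu_C=0$. Split off the weights $u_C$. By Lemma 3.2 they can be moved to a common state, where they merge to zero. The two outputs are therefore equal. ∎

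Theorem 4.8 does not extend to analytic components, and it cannot be reached through the limit construction of [9].

**Example 4.10.** Let $\mathcal M$ consist of $0$, *weak* weights $a\varepsilon$ with $a>0$, and *strong* weights $b>0$. Weights of the same kind add as real numbers, and $a\varepsilon+b=b$. This monoid is non-recurrent. Hence some $C^\infty$ oracle component breaks $\mathcal P_0$ in the single-type network $\mathcal G(\varepsilon,1;0,1)$.

Let $\hat f$ be analytic. Fix $x$ and restrict the neighbor states to a line, with $s_1$ at $0$ and $s_2$ at $1$. The function

$$
R_n(y_1,\dots,y_n)=\hat f\Big(x;\varepsilon\delta_0+\sum_l\tfrac1n\delta_{y_l}\Big)-\hat f\Big(x;\sum_l\tfrac1n\delta_{y_l}\Big)
$$

vanishes when any $y_l=0$, so it is $O(|y_1\cdots y_n|)$ near the origin. By merging, $R_1(y)=R_n(y,\dots,y)=O(|y|^n)$ for every $n$. Thus $R_1=0$, and $\hat f$ preserves $\mathcal P_0$.

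An additive function of a weight vanishes at $\varepsilon$, because $\varepsilon+1=1$. By (2.3), all finite order components ignore this edge. So do their pointwise limits, which therefore also preserve $\mathcal P_0$. □

## 5. Dependence on the differentiability class

In Theorem 4.8 and Corollary 4.9, the answer is the same for every $r\ge1$. For general monoids it is not.

**Theorem 5.1.** For every integer $r\ge0$ there are a finite commutative monoid and a single-type network $\mathcal G(a,b;a',b')$ with the following property, in every state dimension. All $C^{r+1}$ oracle components preserve $\mathcal P_0$, and some $C^r$ oracle component breaks it. □

The proof requires two lemmas. The first encodes functional equations in a monoid. The second supplies equations with the required threshold.

### 5.1. Minor identities

A **minor system** has finitely many unknown functions $U_k\colon\mathbb R^{n_k}\to\mathbb R$, with $n_k\ge1$, and finitely many identities. Each identity equates two unknowns evaluated at lists of variables, as in $U_1(x,x,y)=U_2(y,x)$.

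**Lemma 5.2.** For every minor system there are a finite commutative monoid and weights $\tau_k$ and $a_{k,i}$, for $i\in[n_k]$, with the following property. For each $r\ge1$, the $C^r$ solutions of the system are exactly the families

$$
U_k(y_1,\dots,y_{n_k})=\hat f\Big(\tau_k\delta_0+\sum_ia_{k,i}\delta_{y_i}\Big),
\tag{5.1}
$$

where $\hat f$ is a real-valued $C^r$ oracle component with scalar states and no dependence on $x$. □

*Proof.* For each identity, introduce a new unknown for the common value of its two sides. We may then assume that every identity $e$ has the form

$$
U_k(y_1,\dots,y_{n_k})=U_l(y_{\sigma(1)},\dots,y_{\sigma(n_l)}),\qquad k\ne l.
\tag{5.2}
$$

*The monoid.* Take one *mode* $k$ for each unknown. For each identity (5.2), take further modes $(e,j)$ with $0<j<n_k$, and set $(e,0)=k$ and $(e,n_k)=l$. The generators are the letters $a_{k,i}$ and two letters $u_\kappa,v_\kappa$ for each mode $\kappa$. Define the *token* $\tau_\kappa=5u_\kappa$, and impose

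$$
4u_\kappa=u_\kappa+2v_\kappa,\qquad 4v_\kappa=2u_\kappa+v_\kappa,
\tag{5.3}
$$

$$
\tau_{(e,j-1)}+a_{k,j}=\tau_{(e,j)}+\sum_{i:\,\sigma(i)=j}a_{l,i}\qquad(1\le j\le n_k).
\tag{5.4}
$$

A *word* is a formal sum of letters. Put

$$
A_k=\sum_ia_{k,i},\qquad A_{(e,j)}=\sum_{i:\,\sigma(i)\le j}a_{l,i}+\sum_{i>j}a_{k,i}.
$$

These definitions agree for $j=0$ and $j=n_k$. A word is *valid of mode $\kappa$* if it equals $A_\kappa$ plus one of

$$
5u_\kappa,\qquad 2u_\kappa+2v_\kappa,\qquad 5v_\kappa.
$$

Applied to a valid word in either direction, (5.3) moves between these three options. Relation (5.4) exchanges $A_{(e,j-1)}+\tau_{(e,j-1)}$ and $A_{(e,j)}+\tau_{(e,j)}$. Thus the relations preserve validity, and they also preserve the finite set of subwords of valid words. Identify all words outside that set with a single annihilator. The resulting monoid is finite.

*From components to solutions.* Let $\hat f$ be $C^r$. Omitting the mode, (5.3) gives $\tau=5u=5v=2u+2v$. By (3.1) and (5.3),

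$$
\lambda(\tau,0)=5\lambda(u,4u)=5\lambda(v,4v)=2\lambda(u,4u)+2\lambda(v,4v).
$$

Hence $\lambda(\tau,0)=\frac45\lambda(\tau,0)=0$. A token can therefore be moved to any state without changing $\hat f$.

Start from the input in (5.1). For $j=1,\dots,n_k$ in turn, move the token to $y_j$, merge it with $a_{k,j}$, apply (5.4), and split the resulting weight. This proves (5.2).

*From solutions to components.* Let $(U_k)$ be a $C^r$ solution. To mode $k$, assign the function $U_k$ of the states of the letters $a_{k,i}$. To mode $(e,j)$, assign $U_l$, taking as its $i$th argument the state of $a_{l,i}$ if $\sigma(i)\le j$, and the state of $a_{k,\sigma(i)}$ otherwise. This is consistent for $j=n_k$ by definition, and for $j=0$ by (5.2).

Given a list of neighbors, represent each weight by a word and give every letter the state of its neighbor. If the total word is valid, let $\hat f$ be the function assigned to its mode. Otherwise let $\hat f=0$.

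This does not depend on the representatives. Relation (5.3) leaves the mode and the letters $a_{k,i}$ unchanged. Relation (5.4) is applied within one neighbor, so it leaves the arguments of $U_l$ unchanged. Any word representing the annihilator makes the total invalid.

The three rules of Definition 2.3 now hold, since merging corresponds to adding words. The component is $C^r$ and satisfies (5.1). ∎

### 5.2. A system with a prescribed threshold

**Lemma 5.3.** For every $r\ge1$ there is a minor system, with an unknown $G(z,p,q)$, such that $\partial_zG=0$ in every $C^{r+1}$ solution, while $G=(q-p)^rz$ in some $C^r$ solution. □

*Proof.* All unknowns have $p,q$ as their last two arguments, which we omit from the notation.

*The system.* Let $N=2r+1$, and let $\mathcal S$ consist of the sets $S\subseteq[N]$ with $1\le|S|\le r$. For $B\subseteq[r]$, $S\subseteq[N]$ and $\mathbf x,\mathbf y\in\mathbb R^r$, define the $r\times N$ matrix

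$$
X^{B,S}(\mathbf x,\mathbf y)_{ik}=\begin{cases}y_i& i\in B,\ k\in S,\\ x_i&\text{otherwise.}\end{cases}
$$

Let $\mathcal B^\pm$ be the family of sets $B\subseteq[r]$ with $(-1)^{r-|B|}=\pm1$.

The unknowns are $G(z)$, a function $F(X,z,z')$ of an $r\times N$ matrix and two scalars, and a function $H_S$ for each $S\in\mathcal S$. The arguments of $H_S$ are $\mathbf x,\mathbf y,z$, one slot $z_B$ for each $B\subseteq[r]$, and an extra slot $z_*$. For a set $A$ of slots, $H_S[A]$ denotes the value with $z'$ in the slots of $A$ and $z$ in the others. The identities are

$$
H_S[\{B\}]=F\big(X^{B,S}(\mathbf x,\mathbf y),z,z'\big),\qquad H_S[\{*\}]=G(z),
\tag{5.5}
$$

$$
H_S[\mathcal B^+]=H_S[\mathcal B^-\cup\{*\}],
\tag{5.6}
$$

$$
F\big(X^{B,[N]}(p\mathbf 1,q\mathbf 1),z,z'\big)=\begin{cases}G(z')&B=[r],\\ G(z)&B\ne[r].\end{cases}
\tag{5.7}
$$

*Solutions of class $C^{r+1}$.* Fix $z,p,q$, and let $\omega(X)=\partial_{z'}F(X,z,z')|_{z'=z}$. This is a $C^r$ function. The derivative of $H_S[A]$ in $z'$ at $z'=z$ is additive in $A$. Hence (5.5) and (5.6) give

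$$
\sum_B(-1)^{r-|B|}\,\omega\big(X^{B,S}(\mathbf x,\mathbf y)\big)=0\qquad(S\in\mathcal S).
$$

Apply $\partial_{y_1}\cdots\partial_{y_r}$ at $\mathbf y=\mathbf x$. Only $B=[r]$ contributes, and we obtain $P(\mathbf 1_S)=0$, where $\mathbf 1_S$ is the indicator vector of $S$ and

$$
P(v)=\Big[\prod_{i=1}^r\Big(\sum_{k=1}^Nv_k\frac{\partial}{\partial X_{ik}}\Big)\omega\Big](\mathbf x\mathbf 1^\top).
$$

Also $P(0)=0$. On $\{0,1\}^N$, the polynomial $P$ agrees with a multilinear polynomial of degree at most $r$. Its coefficients vanish by induction on $|S|$, so $P(\mathbf 1)=0$. This says that

$$
\partial_{x_1}\cdots\partial_{x_r}\big[\omega(\mathbf x\mathbf 1^\top)\big]=0.
$$

Integrate each $x_i$ from $p$ to $q$. By (5.7),

$$
0=\sum_B(-1)^{r-|B|}\,\omega\big(X^{B,[N]}(p\mathbf 1,q\mathbf 1)\big)=\partial_zG.
$$

*A solution of class $C^r$.* We use the following elementary fact. A function that is smooth away from the origin and positively homogeneous of degree $r+1$ becomes $C^r$ when given the value zero at the origin.

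For a matrix $X$, let $m_i$ be the mean of row $i$. Let $V$ be the matrix obtained by subtracting these means, with rows $V_i$. For $S\in\mathcal S$, put

$$
\alpha_S=\frac{|S|}{N},\qquad b_S=\mathbf 1_S-\alpha_S\mathbf 1,\qquad E_S(V)=\alpha_S^r\prod_{i=1}^r\frac{\langle V_i,b_S\rangle}{|b_S|^2}.
$$

No two members of $\mathcal S$ are complementary, so no two of the vectors $b_S$ are parallel. The subspaces

$$
W_S=\{(\mathbf t\,b_S^\top,0):\mathbf t\in\mathbb R^r\}\subset\mathbb R^{r\times N}\times\mathbb R
$$

therefore meet the unit sphere in disjoint compact sets. Choose a smooth function $\chi_S$ on the sphere that equals $1$ near $W_S$ and $0$ near every other $W_{S'}$. Extend it to be positively homogeneous of degree zero. With $s=z'-z$, define

$$
G(z)=(q-p)^rz,\qquad F(X,z,z')=G(z)+s\prod_{i=1}^r(m_i-p)-\sum_{S\in\mathcal S}s\,\chi_S(V,s)E_S(V).
$$

Each term of the last sum is positively homogeneous of degree $r+1$ in $(V,s)$, so $F$ is $C^r$. These terms vanish when the rows of $X$ are constant, which gives (5.7).

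Now let $\mathbf t=\mathbf y-\mathbf x$. For $i\in B$, the matrix $X^{B,S}$ has $m_i=x_i+\alpha_St_i$ and $V_i=t_ib_S$. For $i\notin B$, it has $m_i=x_i$ and $V_i=0$. Every $E_{S'}$ vanishes on it unless $B=[r]$. Consequently,

$$
\begin{aligned}
D_S(\mathbf t,s)&:=\sum_B(-1)^{r-|B|}F(X^{B,S},z,z')\\
&=s\Big[\alpha_S^r\,t_1\cdots t_r-\sum_{S'\in\mathcal S}\chi_{S'}(\mathbf t\,b_S^\top,s)\,E_{S'}(\mathbf t\,b_S^\top)\Big].
\end{aligned}
$$

This function is positively homogeneous of degree $r+1$ and smooth away from the origin. By the choice of the cutoffs, it vanishes for $|s|\le c|\mathbf t|$, for some $c>0$.

Fix $B_0\in\mathcal B^-$ and a smooth compactly supported function $\beta$ with $\beta(0)=0$ and $\beta(1)=1$. Put

$$
\Theta_S(\mathbf t,s,s')=D_S(\mathbf t,s)\,\beta(s'/s),
$$

with value zero when $s=0$. Near a point with $s=0$ and $(\mathbf t,s')\ne0$, this function vanishes identically. It is thus smooth away from the origin, and it is $C^r$ by homogeneity. Finally, set

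$$
H_S=G(z)+\sum_B\big[F(X^{B,S},z,z_B)-G(z)\big]+\Theta_S(\mathbf y-\mathbf x,\;z_*-z,\;z_{B_0}-z).
$$

We have $F(X,z,z)=G(z)$, and the last term vanishes on $H_S[\{B\}]$ and $H_S[\{*\}]$. This gives (5.5). The last term also vanishes on $H_S[\mathcal B^+]$, while it equals $D_S$ on $H_S[\mathcal B^-\cup\{*\}]$. This gives (5.6). ∎

*Proof of Theorem 5.1.* For $r=0$, take the Boolean monoid and $\mathcal G(e,0;0,e)$, and use Lemmas 3.2 and 3.3.

For $r\ge1$, apply Lemma 5.2 to the system of Lemma 5.3. Let $\tau,a_1,a_2,a_3$ be the weights associated with $G(z,p,q)$, and take the network

$$
\mathcal G(\tau+a_1+a_2,\ a_3;\ \ \tau+a_2,\ a_1+a_3).
$$

Consider any $C^{r+1}$ oracle component. Fix an output coordinate and the common state of $c_1,c_2$. Restrict the neighbor states to a line, with $s_1$ at $0$ and $s_2$ at $1$. By (5.1), the outputs at $c_1$ and $c_2$ are $G(0,0,1)$ and $G(1,0,1)$ for a $C^{r+1}$ solution. They are equal by Lemma 5.3.

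The $C^r$ solution gives an oracle component for which these outputs are $0$ and $1$. Pulling it back along a coordinate function, and multiplying by a non-zero output vector, gives an example in any dimension. ∎

**Remark 5.4.** The direct sum of these monoids exhibits all the thresholds at once. Oracle components restrict to each summand and pull back along the projection onto it. □

## 6. Conclusion

For non-recurrent weights, one cell type and scalar states, independent degrees of freedom exist for all smooth oracle components, including some that are not limits of finite order ones. Non-recurrence is also the exact condition under which differentiable models force only balanced synchrony. For general monoids, and already for finite ones, the forced synchrony patterns depend on how many derivatives the model is assumed to have.

## References

[1] M. A. D. Aguiar and A. P. S. Dias, *Synchronization and equitable partitions in weighted networks*, Chaos, 28 (2018), 073105.

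[2] L. Barto, J. Opršal, and M. Pinsker, *The wonderland of reflections*, Israel J. Math., 223 (2018), pp. 363–398.

[3] A. Beilinson and V. Drinfeld, *Chiral Algebras*, American Mathematical Society, 2004.

[4] M. Golubitsky, I. Stewart, and A. Török, *Patterns of synchrony in coupled cell networks with multiple arrows*, SIAM J. Appl. Dyn. Syst., 4 (2005), pp. 78–100.

[5] H. Li, *Symmetric invariant bilinear forms on vertex operator algebras*, J. Pure Appl. Algebra, 96 (1994), pp. 279–297.

[6] E. W. Mayr and A. R. Meyer, *The complexity of the word problems for commutative semigroups and polynomial ideals*, Adv. Math., 46 (1982), pp. 305–329.

[7] A. Mukhopadhyay and K. E. Smith, *Reducedness of formally unramified algebras over fields*, J. Algebra, 577 (2021), pp. 61–73.

[8] P. M. Sequeira, A. P. Aguiar, and J. Hespanha, *Commutative monoid formalism for weighted coupled cell networks and invariant synchrony patterns*, SIAM J. Appl. Dyn. Syst., 20 (2021), pp. 1485–1513.

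[9] P. Sequeira, J. P. Hespanha, and A. P. Aguiar, *Decomposition of admissible functions in weighted coupled cell networks*, arXiv:2201.04972 (2022).

[10] I. Stewart, M. Golubitsky, and M. Pivato, *Symmetry groupoids and patterns of synchrony in coupled cell networks*, SIAM J. Appl. Dyn. Syst., 2 (2003), pp. 609–646.

[11] A. V. Stoyanovsky and B. L. Feigin, *Functional models for representations of current algebras and semi-infinite Schubert cells*, Funct. Anal. Appl., 28 (1994), pp. 55–72.

[12] W. Taylor, *Spaces and equations*, Fund. Math., 164 (2000), pp. 193–240.

[13] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.
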